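# Attracting Cycles of Nonconvex ADMM for Rigid Registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares registration of $M$ point sets in $\mathbb R^d$ is a rank-constrained semidefinite program, for which REG-ADMM is an efficient solver. For clean data with spectral gap $\gamma>0$ and zero dual initialization, Singh and Chaudhury proved convergence to the optimum from any primal initialization $H^0$, provided the penalty $\rho$ is at most $\gamma/(M\sqrt d+\|H^0\|)$. We bound how far this range can be extended, even if one asks only for convergence to some point from almost every $H^0$. For every data matrix with $M\ge3$ and every sufficiently large $\rho$, we show that REG-ADMM has an attracting cycle of period $M$. With zero dual initialization, the cycle is reached from an open set of $H^0$. For $M=3\cdot2^r$, we construct clean, well-conditioned instances where this already happens at $\rho=O(\gamma/\sqrt M)$ in every dimension, and at $\rho=O(\gamma\sqrt{\log M}/M)$ for $d=1$. The latter bound holds in every dimension for noisy data with a tight relaxation. It improves to $O(\gamma/M)$ if the dual initialization may also be chosen.

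**Keywords:** Rigid registration · Rank constraint · ADMM · Periodic orbit · Lower bound

## 1 Introduction

In sensor network localization and multiview reconstruction, overlapping pieces of a point set are observed in unrelated coordinate frames. Rigid registration is the task of placing the pieces in a common frame [2]. The solver REG-ADMM [3] does this with one partial eigendecomposition per iteration. Its only parameter is a penalty $\rho$.

The available theory gives two kinds of advice about $\rho$. General results on nonconvex ADMM recommend a large penalty, although their hypotheses exclude REG-ADMM. The analysis of Singh and Chaudhury [1] needs a small penalty for clean data, and it attributes oscillations to high noise. One might therefore expect that, on clean data, a larger penalty can at worst lead to a wrong fixed point. We show that it can lead to a stable oscillation on every instance with at least three pieces.

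### 1.1 Problem Statement

Let $P_0,\dots,P_{M-1}$ be sets of nodes, called patches, and let $x_{k,i}\in\mathbb R^d$ be the coordinate of node $k$ measured in patch $i$. The *data matrix* is the symmetric matrix $C$ for which

$$\operatorname{Tr}(CO^\top O)=\min_{(t_i),(z_k)}\ \sum_i\sum_{k\in P_i}\|z_k-O_ix_{k,i}-t_i\|^2 \tag{1}$$

for all $O=(O_0\cdots O_{M-1})\in\mathbb R^{d\times Md}$. We write $A_{ij}$ for the $d\times d$ blocks of an $Md\times Md$ matrix. Minimizing (1) over orthogonal $O_i$ is equivalent [2] to

$$\min\ \operatorname{Tr}(CG)\quad\text{subject to}\quad G\succeq0,\quad G_{ii}=I_d,\quad \operatorname{rank}G\le d. \tag{REG-SDP}$$

The data are *clean* if all measurements are exact. In that case $C$ annihilates the Gram matrix of the true transforms.

### 1.2 Algorithm

Let $\Omega$ be the set of positive semidefinite matrices of rank at most $d$. The projection $\Pi_\Omega$ keeps the positive eigenvalues among the top $d$. Let $\operatorname{bd}(A)$ be the block diagonal part of $A$, and let $\operatorname{off}(A)=A-\operatorname{bd}(A)$. As in [1], the initialization consists of a symmetric $H^0$ and a symmetric block diagonal $\Lambda^0$. The updates are

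$$\begin{aligned}G^{k+1}&=\Pi_\Omega(A^k),\qquad A^k:=H^k-\rho^{-1}(C+\Lambda^k),\\ H^{k+1}&=I+\operatorname{off}(G^{k+1}),\\ \Lambda^{k+1}&=\Lambda^k+\rho\,(G^{k+1}-H^{k+1}).\end{aligned}\tag{REG-ADMM}$$

Suppose $\operatorname{bd}(H^k)=I$, which always holds for $k\ge1$. Then $A^k$ determines $(H^k,\Lambda^k)$, and $A^{k+1}=T(A^k)$, where

$$T(A)=\operatorname{off}(G)+\operatorname{bd}(A-G)+I+E,\qquad G=\Pi_\Omega(A),\qquad E=-\rho^{-1}\operatorname{off}(C). \tag{2}$$

This is the usual Douglas–Rachford form of ADMM [4].

### 1.3 Convex Relaxation and Known Guarantees

Call an instance *strictly tight* if there are a feasible $G^*$ and a block diagonal $\Lambda^*$ such that

$$C+\Lambda^*\succeq0,\qquad (C+\Lambda^*)G^*=0,\qquad \gamma:=\lambda_{d+1}(C+\Lambda^*)>0 .$$

Eigenvalues are listed in nondecreasing order. For such an instance, $G^*$ is the unique optimum, with or without the rank constraint. Clean data with $\operatorname{nullity}(C)=d$ are strictly tight with $\Lambda^*=0$. For these data, Theorem 4 of [1] gives convergence to $G^*$ when

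$$\Lambda^0=0\qquad\text{and}\qquad\rho\le\frac{\gamma}{M\sqrt d+\|H^0\|}, \tag{3}$$

where $\|\cdot\|$ is the Frobenius norm.

### 1.4 A Motivating Example

Take $d=1$ and $E=0$, which is the limit $\rho\to\infty$. If $A$ is diagonal with a unique, positive largest entry, then $T$ resets that entry to $1$ and adds $1$ to the others. For $M=3$ we get

$$\operatorname{diag}(3,2,1)\mapsto\operatorname{diag}(1,3,2)\mapsto\operatorname{diag}(2,1,3)\mapsto\operatorname{diag}(3,2,1).$$

The patches take turns in carrying all of $G^k$, so the constraint $G_{ii}=1$ holds only on average. To first order, an off-diagonal perturbation survives a step only if it lies in the row or column of the patch whose turn it is. No entry does so for three different patches. This suggests that the orbit is stable, and motivates a definition.

**Definition 1.** A *round-robin cycle* is a periodic orbit of REG-ADMM of period $M$ with two properties:

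1. It attracts all initializations in a neighborhood of the orbit.
2. At each step, one diagonal block of $G^k$ is within $1/10$ of $MI_d$, and every other block is within $1/10$ of zero, in spectral norm. The large block visits the patches in turn.

The cycle is *accessible* if, for every $\Lambda^0$, it attracts a nonempty open set of $H^0$.

On such a cycle, the residual $G^k-H^k$ has spectral norm at least $M-1.1$. Accessibility covers both $\Lambda^0=0$ and $\Lambda^0=\Lambda^*$.

### 1.5 Contribution

Our findings are as follows, with $\kappa$ an absolute constant.

1. For all $d$, all $M\ge3$ and every $C$, there is an accessible round-robin cycle whenever $\rho\ge\kappa M\max_{i\ne j}\|C_{ij}\|_2$ (Theorem 1). So there is no such instance on which a large penalty gives convergence from almost every initialization.
2. For $M=3\cdot2^r$ with $r\ge1$, there are strictly tight instances with an accessible cycle at some $\rho\le\kappa\gamma\sqrt{\log M}/M$. They are clean when $d=1$. Thus, in a guarantee like (3) for almost every $H^0$, the term $M$ cannot be replaced by $o(M/\sqrt{\log M})$. The logarithm disappears if we may choose $\Lambda^0$. For clean data in every dimension, we obtain $\kappa\gamma/\sqrt M$ (Theorem 2).
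3. Fixed points do not explain this limit. For clean data with $d=1$, $M\ge3$ and $\rho<\gamma/2$, every suboptimal fixed point with a unique projection is linearly unstable (Proposition 1).

The matrices $H^0$ that witness accessibility are large and come from a topological argument. We make no claim about the spectral initialization, or about the need for the term $\|H^0\|$ in (3). The constant $\kappa$ is not optimized.

### 1.6 Related Work

The closest work is [1]. Besides (3), it shows that fixed points are stationary and proves local convergence at low noise. It explains oscillations at high noise by the absence of fixed points for small $\rho$. On strictly tight instances, our cycles coexist with the optimal fixed point, so they have a different cause.

The large-penalty results in [5, 6] require a smooth block. Lin et al. [7] recently allowed both blocks to be nonsmooth under a subtransversality condition, and gave a counterexample when that condition is weakened. They require a uniformly prox-regular constraint set, which excludes the nonconvex cone $\Omega$.

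Cycles of the nonconvex Douglas–Rachford method are known in particular low-dimensional examples. These include sparse affine feasibility [8], examples with hyperplanes and slabs [9], and an ellipse with a line [10]. Our cycle occurs on every instance of the problem with $M\ge3$, and we bound the penalty at which it appears. We know of no earlier result of either kind for REG-ADMM.

The proofs use Stewart's fixed-point approach to invariant subspaces [11] and the classical facts listed in Section 2.1. The two-dimensional reduction in Proposition 1 resembles the principal-angle analysis in [12].

### 1.7 Organization

Section 2 develops the construction and proves the theorems. Section 3 lists the remaining gaps. The lemmas are proved in the Appendix.

## 2 Nonconvergence Analysis

After the preliminaries, Section 2.2 treats fixed points. Section 2.3 describes two exact trajectories for $E=0$, and Section 2.4 shows that REG-ADMM follows them for suitable $E\neq0$. Sections 2.5 and 2.6 apply this to large and small penalties.

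### 2.1 Notations and Preliminaries

We write $\|\cdot\|_2$ for the spectral norm and $A_+$ for the projection of $A$ onto the positive semidefinite cone. For a block $X$, the notation $X=O(a)$ means that $\|X\|_2$ is at most an absolute constant times $a$. We fix a sufficiently small absolute constant $\delta>0$. No implied constant depends on $\delta$, $M$, $d$ or the step.

We use four standard facts.

1. The projection onto a closed set is continuous at any point where it is unique, however ties are broken nearby.
2. (Earle–Hamilton [13].) Let $\mathcal N$ be a nonempty bounded connected open set in a finite-dimensional complex vector space. A holomorphic map from $\mathcal N$ into a compact subset of $\mathcal N$ has a unique fixed point, and all its orbits converge to that point.
3. (Homotopy invariance of the Brouwer degree.) Let $\mathcal O\subset\mathbb R^m$ be bounded and open, let $y\in\mathcal O$, and let $\phi:\overline{\mathcal O}\to\mathbb R^m$ be continuous. If no segment $[x,\phi(x)]$ with $x\in\partial\mathcal O$ contains $y$, then $y\in\phi(\mathcal O)$. This hypothesis survives small uniform perturbations of $\phi$.
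4. (Van der Corput; see [14].) Let $v_0,v_1,\ldots=0,\frac12,\frac14,\frac34,\ldots$ be obtained by reflecting the binary digits of $0,1,2,\ldots$ about the binary point. The first $2^r$ terms form the grid of mesh $2^{-r}$. An interval of length $\theta$ in $[0,1)$ contains $m\theta+O(\log 2m)$ of the first $m$ terms.

### 2.2 Fixed Point Analysis

The obvious way to limit (3) is to exhibit a stable suboptimal fixed point. For $d=1$, this requires a penalty about $M/2$ times larger than the largest one allowed by (3).

**Proposition 1.** *Let $d=1$ and $M\ge3$. Let $(H,\Lambda)$ be a fixed point at which the projection is unique. If $\lambda_1(C+\Lambda)<-2\rho$, then the derivative of $T$ there has an eigenvalue of modulus greater than one. If $C$ is clean with nullity one and $\rho<\gamma/2$, this applies whenever $H$ is not the global optimum.*

*Proof.* Put $S=C+\Lambda$. We have $H=xx^\top$ with $x\in\{\pm1\}^M$ and $Sx=0$. Moreover, $M$ is the simple top eigenvalue of $A=xx^\top-S/\rho$.

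Let $y\perp x$ be a unit vector with $Sy=\sigma y$ and $\sigma<-2\rho$. Put
$$X=xy^\top+yx^\top,\qquad Y=\operatorname{bd}(X),\qquad a=\frac{M}{M+\sigma/\rho}>0.$$
Then $Xx=My$ and $Yx=2y$. As $M\ge3$, the matrices $X$ and $Y$ are linearly independent. First-order perturbation of the top eigenpair shows that the derivative of $\Pi_\Omega$ sends $X$ to $aX$ and $Y$ to $(2a/M)X$. By (2),
$$T'X=aX+(1-2a)Y,\qquad T'Y=\tfrac{2a}MX+\big(1-\tfrac{4a}M\big)Y.$$
The determinant on this invariant plane is $a(1-2/M)=(M-2)/(M+\sigma/\rho)>1$. This proves the first claim.

For clean data, let $zz^\top\ne H$ be the optimum, and put $\xi=M-(x^\top z)^2/M>0$. From $Cz=0$ and $x^\top Sx=0$ we get
$$z^\top Sz=\operatorname{Tr}\Lambda=-x^\top Cx\le-\gamma\xi.$$
The component of $z$ orthogonal to $x$ has squared norm $\xi$. Hence $\lambda_1(S)\le-\gamma<-2\rho$. ∎

### 2.3 Schedules

From now on $M\ge3$. A *schedule* is a sequence $\alpha^k\in\mathbb R^M$, $k\ge0$, that obeys the rule of Section 1.4: the largest entry is reset to $1$ and the others increase by $1$. At step $k$, the *leader* $p$ is the index of the largest entry, and $q$ is the previous leader. Put

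$$n=n_k=\alpha^k_p,\qquad g_i=n-\alpha_i^k,\qquad \omega_i=\frac1{\max(n,g_i)},\qquad D_k=\operatorname{diag}(\alpha^k)\otimes I_d .$$

Statements about $q$ are void when $k=0$. We place patch $i$ at $i/M$ on the circle $\mathbb R/\mathbb Z$, and let $\theta_i\in[0,1)$ be its position measured from the leader. We use only two schedules.

The **periodic schedule** starts from $\alpha_i^0=M-i$.

The **growing schedule** admits the patches one at a time. If $M=3\cdot2^r$, list the patches by position in the order
$$\frac{v_0}3,\ \frac{1+v_0}3,\ \frac{2+v_0}3,\ \frac{v_1}3,\ \frac{1+v_1}3,\ \ldots$$
Otherwise, list them by index. The first three patches are *active* from the start. Their entries are
$$\big(\tfrac34,\tfrac12,\tfrac14\big)\mapsto\big(1,\tfrac32,\tfrac54\big)\mapsto\big(2,1,\tfrac94\big)\mapsto(3,2,1)\mapsto\cdots.$$
The $l$-th remaining patch starts at $\frac12-k_l$, where the integers $k_l$ satisfy $k_1\ge M^2$ and $k_{l+1}\ge k_l+M^2$. It becomes active at step $k_l+1$, with entry $\frac32$. This puts it between the leaders of steps $k_l-1$ and $k_l$, whose entries are then $2$ and $1$. We choose the $k_l$ successively so that these two leaders are its active neighbors on the circle.

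The active patches therefore always lead in circular order. Once a newcomer has led, the $m$ active entries are $m,m-1,\dots,1$. In particular, the growing schedule eventually agrees with a time shift of the periodic one.

To track errors that build up while a patch awaits its turn, define
$$h_i^0=1,\qquad h_p^{k+1}=1,\qquad h_i^{k+1}=h_i^k+n\omega_i^2\quad(i\ne p).$$

**Lemma 1.** *Both schedules have the following properties at every step.*

- *(a) Any three consecutive leaders are distinct, $\frac34\le n_k\le M$, and $0\le n_{k+1}-n_k\le\frac34$.*
- *(b) For $i\ne p$, we have $g_i\ge\frac14$ and $1/g_i\le4n\omega_i$. Also $\omega_q=1/n$ and $g_q\ge n/5$.*
- *(c) $\sum_i\omega_i=O(1)$ and $h_i^k=O(1)$.*
- *(d) If $M=3\cdot2^r$, then $\theta_i=O(g_i\omega_i)$.*

We will see that the schedules tolerate any $E$ whose blocks are a small multiple of $1/M$. A penalty of order $\gamma/M$ calls for blocks of constant size. Such blocks couple consecutive leaders indirectly, through the other patches. We cancel this effect by a small direct coupling $-\tau$. Let
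$$w_{ij}=1-\cos\frac{2\pi(i-j)}M .$$
Call $\varepsilon$ *admissible* if $\varepsilon=0$, or if $0<\varepsilon\le\delta^4$ and $M=3\cdot2^r$.

**Lemma 2.** *Let $\varepsilon$ be admissible. At each step of either schedule, there are a number $\tau_k=O(\varepsilon^2)$ and a vector $u\in\mathbb R^M$, with $u_p=1$ and $u_j=O(\varepsilon\omega_j)$ for $j\neq p$, such that*
$$\sum_i(\varepsilon w_{ji}-\tau_k)u_i=g_ju_j\qquad\text{for all }j. \tag{4}$$
*They depend only on $\varepsilon$ and $\alpha^k$. In the periodic schedule, $\tau_k$ is a constant $\tau_*$. In the growing schedule,*
$$\tau_k-\tau_*=O\big((\varepsilon^2\log M+\varepsilon^4\log^2M)/n_k\big). \tag{5}$$

By (5), the required cancellation barely depends on the number of active patches. This allows one data matrix to support the entire growing schedule.

### 2.4 Trapping the Iterates

Let $\mathcal N_k$ be the set of complex matrices $R=R^\top$ that satisfy

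$$\begin{aligned}\|R_{ii}\|_2&<\delta^4h_i^k, &\qquad \|R_{ij}\|_2&<\delta^4/n\quad(i\ne j;\ i,j\ne q),\\ \|R_{qp}\|_2&<\delta^3, & \|R_{qj}\|_2&<\delta^2\quad(j\ne p,q).\end{aligned}$$

This is a bounded convex open neighborhood of zero. We allow complex entries in order to use Fact 2.

**Lemma 3.** *Fix a step $k$ of either schedule and an admissible $\varepsilon$. Suppose that*
$$\|E_{ij}-(\varepsilon w_{ij}-\tau_k)I_d\|_2\le\delta^4/n_k\qquad(i\ne j). \tag{6}$$
*Then there is a holomorphic map $\Phi_k$ from $\mathcal N_k$ into a compact subset of $\mathcal N_{k+1}$ with the following property. For real $R\in\mathcal N_k$, the matrix $A=D_k+E+R$ has a unique projection $G$, and*
$$T(A)=D_{k+1}+E+\Phi_k(R).$$
*Moreover, $G_{pp}=nI_d+O(\delta^4)$, and all other blocks of $G$ are $O(\delta^3)$.*

The next lemma provides a way into these sets. A large $H^0$ makes the multiplier overshoot until $G^k$ vanishes, and $H^0$ can be used to control the multiplier that is left behind.

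**Lemma 4.** *Fix $C$, $\rho$ and $\Lambda^0$. Let $\Delta$ be symmetric and block diagonal, with $\Delta+E\prec I$. Then there are $H^0$ and $k\ge1$ such that $A^k=\Delta+E$ and all earlier projections are unique.*

**Proposition 2.** *Let $\varepsilon$ be admissible, and suppose that (6) holds at every step of one of the two schedules. Then there is a round-robin cycle, and it attracts the orbit of $D_0+E+R$ under $T$ for every real $R\in\mathcal N_0$. If the schedule is the growing one, the cycle is accessible.*

*Proof.* By Lemma 3, the orbit lies in $D_k+E+\mathcal N_k$ after $k$ steps. For large $k$, both $\alpha^k$ and $h^k$ are periodic with period $M$, and $n_k=M$. Fix such a $k$.

The composition $\Phi_{k+M-1}\circ\cdots\circ\Phi_k$ maps $\mathcal N_k$ into a compact subset of itself. On real matrices, it represents $T^M$. By Fact 2, all its orbits converge to one fixed point. This point is real, since real orbits stay real. It yields a periodic orbit of $T$, which attracts a neighborhood of initializations by Fact 1. The bounds on $G$ in Lemma 3 give the second property in Definition 1, and show that the period is exactly $M$.

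For the growing schedule, the numbers $a_i=1-\alpha_i^0$ are positive, and $\sum_i1/a_i\le8$. By (6), $E_{ij}=O(\delta^4)$. For $x\ne0$, the Cauchy–Schwarz inequality gives
$$x^\top Ex\le O(\delta^4)\Big(\sum_i\|x_i\|\Big)^2\le O(\delta^4)\sum_ia_i\|x_i\|^2<x^\top(I-D_0)x .$$
So Lemma 4 applies with $\Delta=D_0$. By Fact 1, every $H^0$ near the one it provides also leads into $D_0+E+\mathcal N_0$. ∎

### 2.5 Cycles for Large Penalty

**Theorem 1.** *There is an absolute constant $\kappa$ such that the following holds for all $d\ge1$ and $M\ge3$.*

- *(a) For every data matrix $C$ and every positive $\rho\ge\kappa M\max_{i\ne j}\|C_{ij}\|_2$, REG-ADMM has an accessible round-robin cycle.*
- *(b) There is a nonempty open set $\mathcal U$, depending only on $M$ and $d$, with the following property. For every $C$ and all sufficiently large $\rho$, the iterates started from $\Lambda^0=0$ and any $H^0\in\mathcal U$ converge to a round-robin cycle.*

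*Proof.* (a) Use the growing schedule with $\varepsilon=0$, so that $\tau_k=0$. If $\kappa\ge\delta^{-4}$, then $\|E_{ij}\|_2\le\delta^4/M\le\delta^4/n_k$. Thus (6) holds, and Proposition 2 applies.

(b) Apply Lemma 4 with $C=0$, $\Lambda^0=0$ and $\Delta=D_0$. This gives an initialization $\bar H$ and a step $k$ with $A^k=D_0$. In the variables $(H,\Lambda/\rho)$, the iteration depends on the data only through $C/\rho$. By Fact 1, $A^k-D_0-E\in\mathcal N_0$ whenever $(H^0,C/\rho)$ is close enough to $(\bar H,0)$. Condition (6) also holds for small $C/\rho$, so Proposition 2 applies again. ∎

For example, suppose every patch measures the same centered point cloud exactly, as in the noiseless experiment of [1]. Let $\Sigma=\sum_k x_kx_k^\top$ be the scatter matrix of the cloud. Up to a change of frames, $C=(I-\mathbf 1\mathbf 1^\top/M)\otimes\Sigma$. The cycle then exists for all $\rho\ge\kappa\|\Sigma\|_2$, for every $M\ge3$.

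### 2.6 Cycles for Small Penalty

Let $M$ be a multiple of $6$, and let $|\beta|<1/20$. Define the symmetric matrix $L_\beta$ by
$$o^\top L_\beta\, o=\sum_{i<j}(w_{ij}-\beta)(o_i-o_j)^2,\qquad o\in\mathbb R^M .$$
It equals $(1-\beta)(MI-\mathbf 1\mathbf 1^\top)$ plus the matrix with entries $\cos(2\pi(i-j)/M)$. Its eigenvalues are therefore $0$, $(1-\beta)M$ and $(\frac32-\beta)M$, with multiplicities $1$, $M-3$ and $2$.

Some weights $w_{ij}-\beta$ may be negative. It is then not evident that exact measurements can produce $L_\beta$. For $d=1$, the translations in (1) make this possible.

**Lemma 5.**

- *(a) For every $d$, there is $\nu\ge0$ such that $L_\beta\otimes I_d+\nu I$ is a data matrix. If $\beta=0$, then $\nu=0$ and the data are clean.*
- *(b) For $d=1$, the matrix $L_\beta$ is a clean data matrix.*

**Theorem 2.** *There is an absolute constant $\kappa$ such that, for every $d\ge1$ and every $M=3\cdot2^r$ with $r\ge1$, the following instances exist. Each is strictly tight and satisfies $\|C+\Lambda^*\|_2\le2\gamma$.*

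- *(a) A clean instance with an accessible round-robin cycle for every $\rho\ge\kappa\gamma/\sqrt M$.*
- *(b) An instance with an accessible round-robin cycle at some $\rho\le\kappa\gamma\sqrt{\log M}/M$.*
- *(c) An instance with a round-robin cycle at some $\rho\le\kappa\gamma/M$. The cycle attracts an initialization with $H^0=I$ and $\|\Lambda^0-\Lambda^*\|_2\le\kappa\gamma$.*

*For $d=1$, the instances in (b) and (c) are also clean.*

*Proof.* Take $C$ from Lemma 5, using part (b) and $\nu=0$ when $d=1$. The instance is strictly tight, with
$$G^*=\mathbf 1\mathbf 1^\top\otimes I_d,\qquad \Lambda^*=-\nu I,\qquad \gamma=(1-\beta)M.$$
The bound on $\|C+\Lambda^*\|_2$ follows from the spectrum of $L_\beta$. Put $\varepsilon=1/\rho$. Then $E_{ij}=\varepsilon(w_{ij}-\beta)I_d$, so (6) becomes
$$|\tau_k-\varepsilon\beta|\le\delta^4/n_k. \tag{7}$$

(a) Take $\beta=0$ and any $\varepsilon\le\delta^4/\sqrt M$. Then $\tau_k=O(\delta^8/M)$, so (7) holds along the growing schedule. Proposition 2 gives the claim for all $\rho\ge\delta^{-4}\gamma/\sqrt M$.

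(b) Take $\varepsilon=\delta^4/\sqrt{\log M}$ and $\beta=\tau_*/\varepsilon$. Since $\beta=O(\varepsilon)$, we have $|\beta|<1/20$. By (5), $\tau_k-\tau_*=O(\delta^8/n_k)$, so (7) holds along the growing schedule. Proposition 2 applies with $\rho=\delta^{-4}\sqrt{\log M}$. This has the stated size because $\gamma/M\ge19/20$.

(c) Take $\varepsilon=\delta^4$ and $\beta=\tau_*/\varepsilon$, so that $\rho=\delta^{-4}$. The left side of (7) vanishes along the periodic schedule. The choice
$$H^0=I,\qquad \Lambda^0=\rho(I-D_0)-\operatorname{bd}(C)$$
gives $A^0=D_0+E$, and Proposition 2 applies. Finally, $\|\Lambda^0-\Lambda^*\|_2\le\rho M+2\gamma\le\kappa\gamma$. ∎

## 3 Conclusion

Persistent oscillation of REG-ADMM requires neither noise nor a loose relaxation. With at least three patches, a sufficiently large penalty always creates an attracting cycle. On suitable clean instances with $d=1$, such a cycle is reached from $\Lambda^0=0$ at a penalty within $O(\sqrt{\log M})$ of the largest value permitted by (3).

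Two gaps remain. We do not know whether the logarithm is needed when $\Lambda^0=0$. For clean data with $d\ge2$, our examples reach only the order $\gamma/\sqrt M$, and the smaller penalties in Theorem 2 use noisy measurements.

## 4 Appendix

### 4.1 Proof of Lemma 1

Let $m$ patches be active, with $m=M$ in the periodic schedule. From step $3$ on, consecutive active entries differ by $1$, except for at most two differences of $\frac12$ next to a newcomer. The first three steps are displayed in Section 2.3. In all cases $m/4\le n\le m$, and the $j$-th active patch after the leader satisfies
$$\max(j/4,\ j-2)\le g\le j,\qquad \omega=1/n. \tag{8}$$
An inactive patch has entry at most $\frac12$, so its $g$ is at least $n/3$. All inactive patches but one have $g\ge M^2$. Hence
$$\sum_{i\text{ inactive}}1/g_i=O(1/n). \tag{9}$$

If $p'$ is the next leader, then $n_{k+1}=n_k+1-g_{p'}$ with $\frac14\le g_{p'}\le1$. Since $m\ge3$, part (a) follows. For (b), both $n$ and $g_i$ are at least $\frac14$, so $\max(n,g_i)\le4ng_i$. Also $g_q=n-1\ge\frac14$, which gives $g_q\ge n/5$.

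The first claim in (c) follows from (8) and (9). For the second, let patch $i$ lead at step $K$. At a step $K-l$ after its previous turn, if it had one, part (a) gives $g_i\ge l/4$ and $n_K-3l/4\le n\le n_K$. Hence $1/\omega_i\ge\max(l,n_K)/4$, and throughout the wait,
$$h_i\le1+16\,n_K\sum_{l\ge1}\max(l,n_K)^{-2}=O(1).$$

Now let $M=3\cdot2^r$. By Fact 4, the active positions contain a grid of mesh at most $2/m$, and the $j$-th active patch after the leader satisfies
$$\theta\le2j/m,\qquad\theta=j/m+O(\log M/m). \tag{10}$$
Together with (8), this proves (d) for active patches. For inactive patches, $g_i\omega_i\ge\frac13$. ∎

### 4.2 Proof of Lemma 2

For $\varepsilon=0$, take $\tau_k=0$ and $u_j=0$ for $j\ne p$. Otherwise, let $c(\theta)=\cos2\pi\theta$ and $s(\theta)=\sin2\pi\theta$, with values $c_j,s_j$ at $\theta_j$. For a fixed trigonometric polynomial $f$ with $f(0)=0$, define the moment
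$$\mu(f)=\sum_{j\ne p}f(\theta_j)/g_j .$$
By Lemma 1(c) and (d), $\mu(f)=O(1)$. So the linear system
$$a=1+\varepsilon a\,\mu(c(1-c))-\varepsilon b\,\mu(cs),\qquad b=\varepsilon a\,\mu(s(1-c))-\varepsilon b\,\mu(s^2)$$
has a unique solution, with $a=O(1)$ and $b=O(\varepsilon)$. Put $u_p=1$ and
$$u_j=\varepsilon\,\frac{a(1-c_j)-bs_j}{g_j}=O(\varepsilon\omega_j)\qquad(j\ne p).$$
The system says that $a=\sum_ic_iu_i$ and $b=\sum_is_iu_i$. Since $w_{ji}-w_{pi}=(1-c_j)c_i-s_js_i$, we obtain $\varepsilon\sum_i(w_{ji}-w_{pi})u_i=g_ju_j$ for every $j$. This is (4), with
$$\tau_k=\frac{\varepsilon\sum_iw_{pi}u_i}{\sum_iu_i}=\varepsilon^2\,\frac{a\,\mu((1-c)^2)-b\,\mu(s(1-c))}{1+\varepsilon a\,\mu(1-c)-\varepsilon b\,\mu(s)}=O(\varepsilon^2).$$
In the periodic schedule, the moments do not depend on the step.

To prove (5), regard $\tau_k$ as a function of the seven moments on a cube of absolute size. All its partial derivatives are $O(\varepsilon^2)$. The moments $\mu(s)$ and $\mu(cs)$ occur only with the factor $\varepsilon b=O(\varepsilon^2)$, so their two partial derivatives are $O(\varepsilon^4)$.

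The other five polynomials vanish to at least second order at $0$. For these, (8) and (10) show that the $j$-th active patch contributes $f(j/m)/j+O(\log M/m^2)$ to $\mu(f)$. For $s$ and $cs$, the error is $O(\log M/(mj))$ instead. Since $f(\theta)/\theta$ is smooth on $[0,1]$,
$$\sum_{j=1}^{m-1}\frac{f(j/m)}j=\int_0^1\frac{f(\theta)}\theta\,d\theta+O(1/m).$$
By (9), $\mu(f)$ thus differs from this integral by $O(\log M/n)$ for the five polynomials, and by $O(\log^2M/n)$ for the other two. The same estimates hold in the periodic schedule, where $n=M$. The mean value theorem now gives (5). ∎

### 4.3 Proof of Lemma 3

Let $W$ have blocks $(\varepsilon w_{ij}-\tau_k)I_d$ for all $i,j$. For $R\in\mathcal N_k$, write $A=D_k+E+R$ as $A=D_k+W+Z$. By (6) and Lemma 1,
$$Z_{ii}=O(\delta^4),\qquad Z_{qp}=O(\delta^3),\qquad Z_{qj}=O(\delta^2),\qquad Z_{ij}=O(\delta^4/n), \tag{11}$$
where the last bound is for distinct $i,j\ne q$. We repeatedly use $\omega_i\le1/n$ and $\sum_i\omega_i=O(1)$.

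**Step 1: an invariant subspace.** We seek a block column $V$, with $V_p=I_d$, such that $AV=V(nI_d+P)$ for some $P$. Define
$$P=(WV)_p+(ZV)_p,\qquad r_j=(ZV)_j-V_jP\quad(j\neq p).$$
The equation in row $p$ then holds, and the other rows read
$$g_jV_j=(WV)_j+r_j. \tag{12}$$
To exploit the cancellation (4), we solve instead $V=\Psi(V)$, where
$$\Psi(V)_j=\frac1{g_j}\Big[(WV)_j-(WV)_p+r_j+\sum_{i\ne p}u_ir_i\Big]\qquad(j\neq p).$$

Use the norm $|V|=\max_{j\ne p}\|V_j\|_2/\omega_j$, and suppose $|V|\le\delta^2$. By (11),
$$P=O(\delta^4),\qquad r_q=O(\delta^3),\qquad r_j=O(\delta^4/n)\quad(j\ne q).$$
In the last bound, the dominant terms are $Z_{jp}$ and $Z_{jq}V_q$. It follows that $\sum_{i\ne p}u_ir_i=O(\delta^7/n)$. Since $w_{ji}-w_{pi}=O(\theta_j)$, Lemma 1(d) gives $(WV)_j-(WV)_p=O(\delta^4g_j\omega_j)$. This difference is zero when $\varepsilon=0$. Lemma 1(b) now yields
$$\Psi(V)_q=O(\delta^3\omega_q),\qquad\Psi(V)_j=O(\delta^4\omega_j)\quad(j\ne q). \tag{13}$$
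Hence $\Psi$ preserves the ball $|V|\le\delta^2$.

Suppose $V$ changes by $\xi$ in norm within this ball. Then:

- $P$ changes by $O(\delta^3\xi)$;
- $r_q$ changes by $O(\delta^2\xi)$;
- each other $r_j$, and also $\sum u_ir_i$, changes by $O(\delta^2\xi/n)$;
- $(WV)_j-(WV)_p$ changes by $O(\delta^4g_j\omega_j\xi)$.

So $\Psi$ is a contraction with factor $O(\delta^2)$. Its fixed point $V$ obeys the bounds (13). It is holomorphic in $R$, being a uniform limit of polynomials.

It remains to check (12). With $\sigma=\sum_{i\ne p}u_ir_i-(WV)_p$, the fixed point satisfies $g_jV_j-(WV)_j=r_j+\sigma$ for $j\ne p$. By (4) and the symmetry of $W$,
$$0=\sum_ju_j\big(g_jV_j-(WV)_j\big)=-(WV)_p+\sum_{j\ne p}u_j(r_j+\sigma)=\sigma\sum_ju_j .$$
Since $\sum_ju_j=1+O(\varepsilon)$, we get $\sigma=0$, and (12) holds.

Define
$$\Gamma=(nI_d+P)(V^\top V)^{-1},\qquad G=V\Gamma V^\top .$$
Here $V^\top V=I_d+O(\delta^6/n)$, so $\Gamma=nI_d+P+O(\delta^6)$. The matrix $G$ is holomorphic in $R$. It is symmetric because $\Gamma=(V^\top V)^{-1}V^\top AV(V^\top V)^{-1}$.

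**Step 2: for real $R$, the matrix $G$ is the projection.** Let $x\in\mathbb R^{Md}$ have $x_p=0$. Write $x=y+u\otimes z$, with $z\in\mathbb R^d$ chosen so that $\sum_jy_j=0$. By (4), $nI-D_k-W$ annihilates $u\otimes z$. Moreover,
$$y^\top Wy=-\varepsilon\Big\|\sum_j\cos(2\pi\theta_j)y_j\Big\|^2-\varepsilon\Big\|\sum_j\sin(2\pi\theta_j)y_j\Big\|^2\le0.$$
Therefore
$$x^\top(nI-D_k-W)x\ \ge\ \xi^2:=\sum_jg_j\|y_j\|^2 .$$

By Lemma 1, $\sum_{j\ne p}1/g_j=O(n)$, so $\sum_{j\ne p}\|y_j\|=O(\sqrt n\,\xi)$. As $z=-y_p=\sum_{j\ne p}y_j$, we obtain $\|x_j-y_j\|=O(\varepsilon\omega_j\sqrt n\,\xi)$ for $j\ne p$. Using $g_j\ge\frac14$ and $g_q\ge n/5$, we conclude that
$$\|x\|\le3\xi,\qquad\sum_j\|x_j\|=O(\sqrt n\,\xi),\qquad\|x_q\|=O(\xi/\sqrt n).$$
Now (11) gives
$$|x^\top Zx|\le O(\delta^4)\|x\|^2+O(\delta^4/n)\Big(\sum_j\|x_j\|\Big)^2+O(\delta^2)\|x_q\|\sum_j\|x_j\|=O(\delta^2\xi^2).$$

Thus $x^\top(nI-A)x\ge\|x\|^2/10$ on a subspace of codimension $d$. So at most $d$ eigenvalues of $A$ exceed $n-\frac1{10}$. On the range of $V$, the eigenvalues are $n+O(\delta^4)$. They are therefore the top $d$, and they are positive and separated from the rest. The unique projection is $AV(V^\top V)^{-1}V^\top=G$.

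**Step 3: the next iterate.** Define $R^+=\Phi_k(R)$ by
$$R^+_{ij}=G_{ij}\ \ (i\ne j),\qquad R^+_{ii}=R_{ii}-G_{ii}\ \ (i\ne p),\qquad R^+_{pp}=A_{pp}-G_{pp}.$$
For real $R$, equation (2) gives $T(A)=D_{k+1}+E+R^+$. We check the inequalities that define $\mathcal N_{k+1}$ for all $R\in\mathcal N_k$. At step $k+1$, the previous leader is $p$, and $n_{k+1}\le2n$.

- For $i,j\ne p$, (13) gives $G_{ij}=O(\delta^6n\omega_i\omega_j)=O(\delta^6/n)$. Its norm is at most $\frac12\delta^4/n_{k+1}$.
- For $i\ne p$, the same estimate gives $\|R^+_{ii}\|_2\le\delta^4(h_i^k+\frac12n\omega_i^2)<\delta^4h_i^{k+1}$.
- For $j\ne p$, we have $G_{pj}=\Gamma V_j^\top=O(\delta^3)$. Its norm is at most $\frac12\delta^2$.
- The next leader $p'$ differs from $q$, so $G_{pp'}=O(\delta^4)$. Its norm is at most $\frac12\delta^3$.
- We have $A_{pj}=O(\delta^3)$ for $j\ne p$. Hence $nI_d+P=(AV)_p=A_{pp}+O(\delta^6)$, and $R^+_{pp}=O(\delta^6)$. Its norm is at most $\frac12\delta^4$.

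Each inequality holds with a margin independent of $R$, so the image lies in a compact subset of $\mathcal N_{k+1}$. These estimates also give the stated bounds on $G$. ∎

### 4.4 Proof of Lemma 4

**The limit of large initializations.** Consider the positively homogeneous map
$$T_0(B)=\operatorname{off}(B_+)+\operatorname{bd}(B-B_+).$$
Convex projections are firmly nonexpansive, so
$$\|T_0(B)-T_0(B')\|^2\le\|B_+-B'_+\|^2+\|(B-B_+)-(B'-B'_+)\|^2\le\|B-B'\|^2 .$$
Since $B_+$ is orthogonal to $B-B_+$, we also have
$$\|T_0(B)\|^2\le\|B\|^2-\|\operatorname{bd}(B_+)\|^2. \tag{14}$$

For a block diagonal $Y\succeq0$, let $X$ be the block column with blocks $Y_{ii}^{1/2}$. Put $B^1=XX^\top-2Y$ and $B^{k+1}=T_0(B^k)$. By (14), the sequence is bounded and $\operatorname{bd}(B^k_+)\to0$. Hence $B^k_+\to0$. The matrices $\operatorname{bd}(B^k)$ decrease from $-Y$ in the semidefinite order. So $B^k$ converges to a block diagonal matrix $-\phi(Y)$, with $\phi(Y)\succeq Y$. The map $\phi$ is continuous because $T_0$ is nonexpansive.

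If $Y$ is singular, it has a null vector $z$ supported on one block, and $B^1z=0$. For such a vector, $Bz=0$ implies $T_0(B)z=0$. Hence $\phi(Y)z=0$, and the segment $[Y,\phi(Y)]$ avoids $I$. The segment also avoids $I$ when $\operatorname{Tr}Y=Md+1$. By compactness, for some $\eta\in(0,1)$ it avoids $I$ on the whole boundary of
$$\mathcal O=\{Y\text{ symmetric and block diagonal}:\ Y\succ\eta I,\ \operatorname{Tr}Y<Md+1\}.$$
Thus $\phi$ satisfies the hypothesis of Fact 3 with $y=I$.

The sets $\{Y:B^k\prec0\}$ are relatively open, increase with $k$, and cover $\overline{\mathcal O}$. So there is an $l$ such that $B^l\prec0$ throughout $\overline{\mathcal O}$. Then $B^{l+1}=-\phi(Y)$.

**The actual iteration.** For $Y\in\overline{\mathcal O}$ and a large integer $t$, take
$$H^0=tXX^\top+\rho^{-1}(C+\Lambda^0).$$
Then $G^1=tXX^\top$ and $A^1=tB^1+2I-\rho^{-1}(C+\Lambda^0)$. Define $\hat A^1=A^1$ and $\hat A^{k+1}=T_0(\hat A^k)+I+E$. By nonexpansiveness, $\hat A^k-tB^k$ is bounded uniformly in $t$, $Y$ and $k\le l+1$. Since $\operatorname{bd}(B^k)\preceq-\eta I$, for large $t$ we have
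$$\operatorname{bd}(\hat A^k)+E\prec0\quad(k\le l),\qquad \hat A^l\prec0 .$$

We claim that $A^k=\hat A^k$ for $k\le l+1$. If this holds for some $k\le l$, then
$$A^k=G^k-\operatorname{bd}(G^k)+\operatorname{bd}(A^k)+E\prec G^k .$$
As $\operatorname{rank}G^k\le d$, the matrix $A^k$ has at most $d$ nonnegative eigenvalues. Its unique projection is therefore $A^k_+$, which proves the claim for $k+1$. In particular, $G^{l+1}=0$ and $\operatorname{off}(A^{l+1})=E$.

The continuous maps $\phi_t(Y)=(\Delta-\operatorname{bd}(A^{l+1}))/t$ converge uniformly to $\phi$ on $\overline{\mathcal O}$. By Fact 3, for large $t$ there is a $Y$ with $\phi_t(Y)=I$. For this $Y$,
$$A^{l+1}=\Delta+E-tI .$$
The matrix $\Delta+E-jI$ is negative definite for every $j\ge1$. So each of the next $t$ steps has the unique projection $0$ and adds $I$ to the iterate. We arrive at $A^{l+1+t}=\Delta+E$. ∎

### 4.5 Proof of Lemma 5

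Every node below belongs to exactly two patches, and all true transforms are the identity. Distinct nodes may share a position. If node $k$ belongs to patches $i$ and $j$, eliminating $z_k$ from (1) leaves the term
$$\tfrac12\|O_ix_{k,i}-O_jx_{k,j}+t_i-t_j\|^2 .$$

(a) For each pair $i<j$, write $w_{ij}-\beta=\sigma a$ with $a\ge0$ and $\sigma=\pm1$. Create $2d$ nodes at $\pm\sqrt a$ times the standard basis vectors. Patch $i$ measures them exactly, and patch $j$ measures $\sigma$ times their positions. Together they contribute
$$a\|O_i-\sigma O_j\|^2+d\|t_i-t_j\|^2. \tag{15}$$
Equal translations are optimal. Hence $C_{ij}=-(w_{ij}-\beta)I_d$ and $C_{ii}=\sum_{j\ne i}|w_{ij}-\beta|\,I_d$. The last sum does not depend on $i$, so $C$ has the required form. If $\beta=0$, all signs are positive, all measurements are exact, and $\nu=0$.

(b) Write $M=6m$, and denote the scalars $O_i$ by $o_i$. Split the circle of patches into consecutive arcs $J_0,\dots,J_5$ of size $m$, and put $\sigma_i=(-1)^b$ for $i\in J_b$. For $a=0,1,2$, let class $a$ be $J_a\cup J_{a+3}$, and put
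$$y_a=\sum_{i\text{ in class }a}\sigma_io_i.$$

Draw a path through all patches of class $0$. Join its first patch to its last by two more paths, one through all of class $1$ and one through all of class $2$. The lengths are $\ell_0=2m-1$ and $\ell_1=\ell_2=2m+1$. The coefficients of $y_a$ sum to zero. Their partial sums along path $a$ therefore give numbers $p_e$ such that
$$\sum_{e=(i,j)\text{ in path }a}p_e(o_i-o_j)=y_a .$$
For $\xi>0$, minimizing along each path gives
$$\begin{aligned}Q(o)&:=\min_{s\in\mathbb R^M}\sum_{e=(i,j)}\big(\xi p_e(o_i-o_j)+s_i-s_j\big)^2\\&=\xi^2\min_{v\in\mathbb R}\sum_a\frac{(y_a-v)^2}{\ell_a}=\sum_{a<b}c_{ab}(y_a-y_b)^2,\end{aligned}$$
where $c_{ab}=\xi^2/\big(\ell_a\ell_b(\ell_0^{-1}+\ell_1^{-1}+\ell_2^{-1})\big)$. These coefficients differ by a factor of at most $3$. Choose $\xi$ so that they all lie in $[\frac1{20},\frac3{20}]$.

Write $Q(o)=\sum_{i<j}q_{ij}(o_i-o_j)^2$. Then $q_{ij}=-\sigma_i\sigma_j\sum_{b\ne a}c_{ab}$ within class $a$, and $q_{ij}=\sigma_i\sigma_jc_{ab}$ between classes $a$ and $b$. Adjacent arcs have different classes and opposite signs. So $q_{ij}\le-\frac1{20}$ when $i$ and $j$ lie in the same or adjacent arcs. For every other pair, $q_{ij}\le\frac3{10}$ and $w_{ij}\ge\frac12$. In both cases,
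$$q_{ij}<w_{ij}-\beta. \tag{16}$$

We now build the instance, with all measurements exact. For each path edge $e$, give its two patches $2N$ common nodes at $\xi p_e/\sqrt N$. For each pair $i<j$, add two common nodes at $\pm\sqrt{a_{ij}}$, where $a_{ij}>0$ is still to be chosen. With $s=\sqrt N\,t$ and (15), the cost (1) becomes $\sum_{i<j}a_{ij}(o_i-o_j)^2+Q_N(o)$, where
$$Q_N(o)=\min_s\Big[\sum_{e=(i,j)}\big(\xi p_e(o_i-o_j)+s_i-s_j\big)^2+\frac1N\sum_{i<j}(s_i-s_j)^2\Big].$$

The quadratic form $Q_N$ is positive semidefinite, vanishes on constant vectors, and does not depend on the $a_{ij}$. It can therefore be written as $\sum_{i<j}q^N_{ij}(o_i-o_j)^2$. As $N\to\infty$, we have $Q_N\to Q$, and hence $q^N_{ij}\to q_{ij}$. By (16), for large $N$ we may take $a_{ij}=w_{ij}-\beta-q^N_{ij}>0$. The data matrix is then exactly $L_\beta$. ∎
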